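# When to Stop? For Independent Nonnegative Utilities, a Few Fixed Dates Nearly Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker follows the news about several candidates, pays for the time she waits, and finally takes the candidate that looks best. The pessimistic algorithm of Reches, Kalech and Stern compares stopping now only with deadlines fixed in advance. We ask how much this restriction can lose. We assume that the waiting cost depends only on time and that the utilities are nonnegative linear combinations of independent nonnegative quantities. Independent nonnegative candidates are a special case.

We prove an inequality of Wald type: the expected utility of any stopping rule is at most an absolute constant $\kappa$ times that of an independent deadline with the same distribution. We also find the optimal order of its error term. It follows that the pessimistic algorithm gains at least $1/\kappa$ of the utility of any policy, less that policy's waiting cost. We then prove that $O(\varepsilon^{-4}\log(1/\varepsilon))$ suitably chosen decision dates raise the fraction to $1-\varepsilon$, whatever the number of candidates, the horizon and the range of the utilities. Both guarantees fail without independence or without nonnegativity, and neither can be turned into a constant fraction of the net gain.

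## Introduction

Many choices improve if they are postponed, and postponing them costs money. An agent in this position can follow the news continuously and act at the best moment. Alternatively, she can put a deadline, or a few review dates, in her calendar. The second way is far easier to plan. The question is what it gives up.

Take an investor who will buy one of several stocks. She might wait a week, continue for a month only after unusually promising news, and continue for a year only after more of it. Such a policy is cheap on average, because it rarely waits long. Yet most of its expected profit may come from those rare long waits. It seems that no short calendar can imitate it, and for arbitrarily correlated stocks none can.

Reches, Kalech and Stern (2011) studied this problem for independent candidates. Their polynomial algorithm stops as soon as stopping beats every later fixed deadline. It was nearly optimal in their simulations, but their bound on its error is essentially the entire remaining cost of waiting.

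This paper bounds the value of adaptive timing itself. We assume that the cost depends only on time and that utilities are nonnegative combinations of independent nonnegative sources. The news about each source may unfold in any way. Under these assumptions we:

1. prove that every stopping rule earns at most a constant times the utility of an independent deadline with the same distribution, with a factor that tends to 1 when no single source dominates (Theorem 1);
2. deduce a guarantee for the pessimistic algorithm that does not depend on the number of candidates or the horizon (Theorem 2);
3. prove that a number of fixed dates depending only on $\varepsilon$ secures $1-\varepsilon$ of the utility of any policy, less its cost (Theorem 3); and
4. show that the error term in the first result has the optimal order, that no constant fraction of the net gain is guaranteed, and that independence and nonnegativity are both needed (Propositions 2–4).

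The reason behind these results is that a nonnegative source cannot hide its potential. The most it can be expected to add later is its present expected value, which the decision maker can take now. A source that matters on its own is therefore already visible, and the remaining sources are small and independent, so their joint effect is predictable. The main difficulty is to keep this prediction valid on the very rare histories that a policy may select.

Our constants are large and we do not optimize them. Theorem 3 concerns the quality of plans with few dates, and makes no claim about the time needed to compute them.

## Related Work

The model comes from (Kalech and Pfeffer 2010) and (Reches, Kalech, and Stern 2011). Kalech and Reches (2015) complement the pessimistic algorithm with an optimistic one. The pessimistic algorithm is a case of open-loop feedback control, which is known to do at least as well as the best open-loop plan (Bertsekas 2005). We compare it with the best adaptive policy.

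Another line of work compares a stopped process with the same process stopped at an independent time (de la Peña and Giné 1999). The closest result is Klass's extension of Wald's equation to norms of sums of independent random vectors (Klass 1988). It covers the constant-factor part of Theorem 1 when each source has a single event. Brown, de la Peña, and Sit (2015) obtain a sharp factor of 2 for general processes, but only for first passage times. We allow every stopping time, and arbitrary dependence over time within each source.

Adaptivity gaps in stochastic probing are related as well (Gupta, Nagarajan, and Singla 2017; Bradac, Singla, and Zuzic 2019). There, each element is observed once, so the past says nothing about the observations still to come. In our problem a policy can learn that valuable news is on its way.

Finally, Chen and Goldberg (2018) approximate general stopping problems by nested simulation, under a bound on the payoffs or on a second moment. Their policies may stop at any time, whereas we ask how few times suffice and assume no such bound.

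Our proofs use the concentration inequality of Boucheron, Lugosi, and Massart (2000). They also borrow two familiar devices: geometric blocks of time, and the separation of large from small values, as in the core–tail decomposition of Li and Yao (2013).

## Model Description

Time runs over $0,1,\dots,T$.

**Definition 1 (source)** *A* source *is a finite tree. Its internal nodes are random events with time stamps in $\{1,\dots,T\}$ that increase along every path, and its leaves carry nonnegative numbers. There are $n$ independent sources, and $U_i$ is the number at the leaf that source $i$ reaches.*

Let $\mathcal F_t$ describe the outcomes observed up to time $t$, and put $M_i(t)=E[U_i\mid\mathcal F_t]$. The $M_i$ are independent nonnegative martingales, and the sources remain independent given $\mathcal F_t$. We exclude the case where all $U_i$ vanish.

**Definition 2 (candidate)** *A* candidate *is a vector $a$ in a finite set $\mathcal A\subset\mathbb R_+^n$. Its utility is $\sum_i a_iU_i$. In the* basic model*, $\mathcal A$ consists of the unit vectors, and we write $m=n$.*

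The basic model is that of Reches, Kalech and Stern, with nonnegative utilities. General sets $\mathcal A$ describe portfolios, matchings and other combinatorial choices. They also describe stocks that are correlated through common additive factors.

After deleting unused sources and rescaling the others, we may assume $\max_{a\in\mathcal A}a_i=1$ for each $i$. For $y\in\mathbb R_+^n$ let $f(y)=\max_{a\in\mathcal A}\langle a,y\rangle$. This function is convex, monotone and subadditive, and $\max_i y_i\le f(y)\le\sum_i y_i$. Let $y^{-i}$ be $y$ with coordinate $i$ set to zero. If $a$ attains $f(y)$, then $f(y)-f(y^{-i})\le a_iy_i$. Hence

$$0\le f(y)-f(y^{-i})\le y_i,\qquad \sum_i\big(f(y)-f(y^{-i})\big)\le f(y).\tag{1}$$

Stopping at time $t$ and taking the best candidate has expected utility $Y_t=f(M(t))$. By convexity, $Y$ is a submartingale.

**Definition 3 (policy and gain)** *The* waiting cost *is a nondecreasing function $c(t)$ with $c(0)=0$. A* policy *is a stopping time $\tau\le T$. Its utility, cost and gain are*
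$$\mathcal{UT}(\tau)=EY_\tau,\qquad \mathcal{CST}(\tau)=Ec(\tau),\qquad \mathcal{GN}(\tau)=\mathcal{UT}(\tau)-\mathcal{CST}(\tau).$$

**Definition 4 (deadline curves)** *Let $g(t)=EY_t$ and $h(t)=E\max_iM_i(t)$.*

Both curves are nondecreasing and $0<h\le g$. In the basic model $h=g$. The number $Eg(\tau)$ is the utility of a deadline drawn from the distribution of $\tau$, independently of the news. That deadline has the same cost as $\tau$.

For instance, let three candidates be worth 0 or 1 with equal probability, revealed at times 1, 2 and 3. Then $g(1)=3/4$ and $g(2)=7/8$. Let $\tau=1$ if the first candidate is worth 1, and $\tau=2$ otherwise. Then $\mathcal{UT}(\tau)=7/8$, while $Eg(\tau)=13/16$.

## An Approximate Solution

**Definition 5 (plan)** *A* $k$-date plan *is a policy whose values lie in a fixed set of at most $k$ times. The largest gain of a $k$-date plan is denoted $D_k$.*

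A plan may use everything it has observed when it decides at which of its dates to stop. The policy $\pi_k$ acts as follows at each time $t<T$:

1. Given the current history, evaluate the best $k$-date plan whose dates are later than $t$.
2. Stop if $Y_t-c(t)$ exceeds the conditional gain of that plan. Otherwise wait.

A 1-date plan is a deadline, so $\pi_1$ is the algorithm of Reches, Kalech and Stern, which runs in polynomial time in the basic model. Every $\pi_k$ is pessimistic in their sense: when it waits, waiting is optimal. The following is the usual property of open-loop feedback control.

**Proposition 1** *$\mathcal{GN}(\pi_k)\ge D_k$.*

**Proof:** Let $P_t$ be the best conditional gain, given $\mathcal F_t$, of a $k$-date plan with no date before $t$. Then $P_0=D_k$. If $\pi_k$ waits at $t$, a plan with later dates attains $P_t$, so $P_t\le E[P_{t+1}\mid\mathcal F_t]$. If it stops, $P_t=Y_t-c(t)$. Hence $P_0\le EP_{\pi_k}=\mathcal{GN}(\pi_k)$. ∎

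## Analysis

The letter $C$ denotes an absolute constant that may change from line to line, and $E[X;A]$ means $E[X1_A]$.

A nonnegative function $X$ of independent variables $\xi_1,\dots,\xi_n$ is *$\lambda$-self-bounding* if there are functions $X^{-i}$, not depending on $\xi_i$, such that $0\le X-X^{-i}\le\lambda$ and $\sum_i(X-X^{-i})\le X$. A sum of independent variables with values in $[0,\lambda]$ is an example. Boucheron, Lugosi, and Massart (2000) proved that such an $X$ satisfies $\ln Ee^{\theta X/\lambda}\le(e^\theta-1)EX/\lambda$ for all real $\theta$. In particular,

$$\ln Ee^{\theta X/\lambda}\le(\theta+\theta^2)\,EX/\lambda\qquad(|\theta|\le1).\tag{2}$$

### Epochs and large sources

Fix a policy $\tau$. Nothing is known at time 0, so either $\tau\equiv0$ or always $\tau\ge1$. Our theorems are trivial in the first case, and we assume the second.

Fix also a nondecreasing function $\omega\ge h$, and choose units so that $\omega(0)=1$. Put
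$$t_0=0,\qquad t_j=\max\{t:\omega(t)\le2^j\}\ \ (j\ge1),\qquad\lambda_j=2^{j+1}.$$
*Epoch* $j\ge1$ is the possibly empty interval $(t_{j-1},t_j]$. On it, $2^{j-1}\le\omega\le2^j$.

Let $A_j=\{\tau>t_{j-1}\}$. These events decrease with $j$, and $A_j\in\mathcal F_{t_{j-1}}$. If $\tau$ lies in epoch $J$, then exactly $A_1,\dots,A_J$ occur and $\lambda_J\le4\omega(\tau)$. Therefore

$$\Lambda:=\sum_{j\ge1}\lambda_j\Pr(A_j)\le8\,E\omega(\tau).\tag{3}$$

Source $i$ *becomes large* at the first time $\sigma_i$ at which $M_i$ exceeds the threshold $\lambda_j$ of the current epoch. If this never happens, $\sigma_i=\infty$. Define the martingales
$$L^j_i(t)=E\big[U_i1_{\{\sigma_i>t_j\}}\mid\mathcal F_t\big],\qquad B^j(t)=\sum_i\big(L_i^{j-1}(t)-L_i^j(t)\big).$$
Thus $L^0=M$, and $B^j\ge0$ forecasts the total value of the sources that become large in epoch $j$. Each $L_i^j$ depends on source $i$ only, and

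$$L_i^l(t)\le M_i(t)1_{\{\sigma_i>t\}}\le\lambda_j\qquad(j\le l,\ t\le t_j).\tag{4}$$

**Lemma 1** *$B^l(0)\le\lambda_l$ for every $l\ge1$.*

**Proof:** The events $S_i=\{t_{l-1}<\sigma_i\le t_l\}$ are independent. Doob's inequality for the submartingale $\max_iM_i$ gives $\Pr(\bigcup_iS_i)\le h(t_l)/\lambda_l\le1/2$. Considering the outcomes in which exactly one $S_i$ occurs, we get
$$2^l\ge h(t_l)\ge\sum_iE[M_i(t_l);S_i]\prod_{i'\ne i}\Pr(S_{i'}^c)\ge\tfrac12B^l(0).\qquad∎$$

Lemma 1 is unconditional, but we need a bound on the event $A_l$, which may be extremely rare. The next lemma charges any surprise in a forecast to the epoch in which it occurs. Write $\beta_r(z)=2^{r/4}\exp(-2^{r/2}z)$, and note that

$$\sum_{r\ge0}\beta_r(z)\le Ce^{-z}\qquad(z\ge1).\tag{5}$$

**Lemma 2** *Let $b>0$ and $0<\delta\le1$. Let $X_0,\dots,X_J$ be nonnegative, with $X_0\le b$ and $X_j$ measurable with respect to $\mathcal F_{t_j}$. Suppose that, given $\mathcal F_{t_{j-1}}$, the variable $X_j$ is $\lambda_j$-self-bounding with mean at most $X_{j-1}$. Then there are $R_1,\dots,R_J\ge0$ such that for all $j\le J$,*
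$$X_j\le e^{13\delta}(b+R_1+\dots+R_j),\qquad E[R_j\mid\mathcal F_{t_{j-1}}]\le\frac{\lambda_j}{\delta}\,\beta_{J-j}\!\left(\frac{\delta^2b}{\lambda_J}\right).$$

**Proof:** Put $\delta_j=\delta2^{-(J-j)/4}$, $\bar X_j=\max(X_j,b)$ and $R_j=(X_j-(1+2\delta_j)\bar X_{j-1})^+$. Then $\bar X_j\le(1+2\delta_j)\bar X_{j-1}+R_j$ and $\sum_j2\delta_j\le13\delta$, which gives the first claim.

For the second, combine $y^+\le(\lambda_j/\delta_j)e^{\delta_jy/\lambda_j}$ with (2) at $\theta=\delta_j$:
$$E[R_j\mid\mathcal F_{t_{j-1}}]\le\frac{\lambda_j}{\delta_j}e^{-\delta_j^2\bar X_{j-1}/\lambda_j}\le\frac{\lambda_j}{\delta_j}e^{-\delta_j^2b/\lambda_j}.$$
Since $\lambda_j=2^{-(J-j)}\lambda_J$, this is the stated bound. ∎

**Lemma 3** *Let $C_0=e^{13}$. There are variables $R_{j,l}\ge0$, for $1\le j<l$, such that*

$$B^l(t_j)\le C_0\Big(\lambda_l+\sum_{j'\le j}R_{j',l}\Big)\qquad(j<l),\tag{6}$$

*and the numbers $\mu_l=E[B^l(T);A_l]+C_0\sum_{j<l}E[R_{j,l};A_j]$ satisfy $\sum_l\mu_l\le C\Lambda$.*

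**Proof:** For $j<l$, (4) shows that $B^l(t_j)$ is a sum of terms in $[0,\lambda_j]$, one for each source. Apply Lemma 2 to $X_j=B^l(t_j)$ with $J=l-1$, $\delta=1$ and $b=\lambda_l$, as Lemma 1 permits. This gives (6). Since $A_j\in\mathcal F_{t_{j-1}}$,
$$\sum_l\sum_{j<l}E[R_{j,l};A_j]\le\sum_j\lambda_j\Pr(A_j)\sum_{r\ge0}\beta_r(2)\le C\Lambda.$$
Also $E[B^l(T);A_l]=E[B^l(t_{l-1});A_l]$. Bound this by (6), use $A_l\subseteq A_j$ for $j<l$, and sum over $l$. ∎

### An inequality of Wald type

We next control the forecasts for all deadlines at once. Define
$$\varphi(x,\lambda)=\sqrt{\lambda(\lambda+x)\ln\big(e(1+x/\lambda)\big)},\qquad\psi(\eta)=\eta^{-1}\ln(e/\eta).$$
The function $\varphi$ increases in $x$. For $r\ge0$ and $0<\eta\le1$,

$$\varphi(x,2^{-r}\lambda)\le2^{-r/2}\sqrt{1+r}\;\varphi(x,\lambda),\qquad\varphi(x,\lambda)\le\eta x+\psi(\eta)\lambda.\tag{7}$$

The first bound is immediate. For the second, take $u=1+x/\lambda$ and $v=\ln(eu)$, and use $\sqrt{uv}\le\eta u/2+v/(2\eta)$ together with $v\le\eta^2u+2\ln(1/\eta)$.

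**Lemma 4** *Let $L_1,\dots,L_n$ be nonnegative martingales, one for each source, with $L_i(t)\le\lambda$ for $t\le v$. Put $X(s)=E[f(L(s))\mid\mathcal F_v]$ and $x(s)=EX(s)$. Then*
$$E\max_s\big(|X(s)-x(s)|-6\varphi(x(s),\lambda)\big)^+\le\lambda.$$

**Proof:** By scaling, let $\lambda=1$. Take $X^{-i}(s)=E[f(L(s)^{-i})\mid\mathcal F_v]$. By (1) and $E[L_i(s)\mid\mathcal F_v]=L_i(s\wedge v)\le1$, each $X(s)$ is 1-self-bounding. Moreover, $X(s)$ is a submartingale in $s$ for the filtration $\mathcal F_{s\wedge v}$, so $x$ is nondecreasing.

For an integer $q\ge1$ let $I_q=\{s:q-1\le x(s)<q\}$. Suppose this interval is nonempty, with endpoints $s_-\le s_+$. Let $0<\theta\le1$ and $u\ge0$. Doob's inequality for $e^{\theta X(s)}$, followed by (2) at $s_+$, gives
$$\Pr\Big(\max_{I_q}X\ge q+u\Big)\le e^{\theta^2q-\theta u}.$$

For the lower tail we claim that, for every $z$,
$$\Pr\Big(\min_{I_q}X\le z\Big)\le e^{\theta z}\,Ee^{-(\theta-\theta^2)X(s_-)}.$$
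If $s_-\ge v$, then $X(s)\ge X(s_-)$ on $I_q$, and Markov's inequality suffices. If $s_-<v$, let $a$ attain $f(L(s_-))$. Then $X(s)\ge\langle a,L(s\wedge v)\rangle$ on $I_q$. Given $\mathcal F_{s_-}$, the right side is a martingale. Its value at $v$ is a sum of independent terms in $[0,1]$ with total mean $X(s_-)$. Doob's inequality and (2) prove the claim.

Applying (2) once more, now to $X(s_-)$, we obtain
$$\Pr\Big(\min_{I_q}X\le q-1-u\Big)\le e^{2\theta^2q-\theta u}.$$
So $Z_q=\max_{I_q}|X-x|$ satisfies $\Pr(Z_q\ge1+u)\le2e^{2\theta^2q-\theta u}$. Choose $\theta=\sqrt{\ln(eq)/q}$ and integrate over $u\ge5\theta q$:
$$E(Z_q-1-5\theta q)^+\le2\sqrt q\,(eq)^{-3}.$$
These bounds sum over $q$ to less than 1. Finally, $1+5\theta q\le6\varphi(x(s),1)$ for $s\in I_q$. ∎

**Theorem 1** *There is an absolute constant $C$ with the following property. For independent nonnegative sources, any candidate set $\mathcal A\subset\mathbb R^n_+$ and any policy $\tau$, the numbers $G=Eg(\tau)$ and $H=Eh(\tau)$ satisfy*
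$$E\,|Y_\tau-g(\tau)|\le C\sqrt{GH\ln(eG/H)}.$$
*In particular, $EY_\tau\le\kappa\,Eg(\tau)$ with $\kappa=1+C$.*

**Proof:** Take $\omega=h$, so that $\Lambda\le8H$. Let
$$X_j(s)=E[f(L^j(s))\mid\mathcal F_{t_j}],\qquad x_j(s)=E[f(L^j(s))\mid\mathcal F_{t_{j-1}}].$$
Then $X_0(s)=g(s)$. For $s\ge t_{j-1}$, monotonicity and subadditivity of $f$ give
$$0\le X_{j-1}(s)-x_j(s)\le B^j(t_{j-1}).$$
Condition on $\mathcal F_{t_{j-1}}$ and apply Lemma 4 to $L^j$ from that time on, with $v=t_j$ and $\lambda=\lambda_j$. Its hypothesis holds by (4). We obtain $Q_j\ge0$ with $E[Q_j\mid\mathcal F_{t_{j-1}}]\le\lambda_j$ such that

$$|X_j(s)-X_{j-1}(s)|\le6\varphi(X_{j-1}(s),\lambda_j)+Q_j+B^j(t_{j-1})\quad\text{for all }s\ge t_{j-1}.\tag{8}$$

Let $J$ be the random epoch containing $\tau$, and put
$$W=\sum_{j\le J}\big(Q_j+B^j(t_{j-1})+B^j(\tau)\big).$$
The event $\{j\le J\}=A_j$ belongs to both $\mathcal F_{t_{j-1}}$ and $\mathcal F_\tau$. By Lemma 3, $EW\le\Lambda+2\sum_j\mu_j\le CH$.

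Since (8) holds simultaneously for all $s$, we may substitute $s=\tau$. Let $\Delta=\max_{j\le J}|X_j(\tau)-g(\tau)|$. Summing (8) and using the first part of (7),
$$\Delta\le C_1\varphi(g(\tau)+\Delta,\lambda_J)+W$$
for an absolute constant $C_1\ge1$. Let $0<\eta\le1$. Apply the second part of (7) with $\eta/(2C_1)$, move the term in $\Delta$ to the left, and recall that $\lambda_J\le4h(\tau)$:
$$\Delta\le\eta g(\tau)+C\psi(\eta)h(\tau)+2W.$$
As $\tau\le t_J$, we have $X_J(\tau)=f(L^J(\tau))$. Therefore $0\le Y_\tau-X_J(\tau)\le\sum_{j\le J}B^j(\tau)\le W$. Altogether,
$$E|Y_\tau-g(\tau)|\le\eta G+C\psi(\eta)H.$$
The choice $\eta=\sqrt{(H/G)\ln(eG/H)}\le1$ gives the first assertion. The second follows from $H\ln(eG/H)\le G$. ∎

**Theorem 2** *In the setting of Theorem 1, with any waiting cost $c(t)$, the pessimistic algorithm satisfies, for every policy $\tau$,*
$$\mathcal{GN}(\pi_1)\ge\frac{\mathcal{UT}(\tau)}{\kappa}-\mathcal{CST}(\tau)\qquad\text{and}\qquad\mathcal{GN}(\pi_1)\ge\mathcal{GN}(\tau)-C\sqrt{GH\ln(eG/H)}.$$

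**Proof:** By Proposition 1, $\mathcal{GN}(\pi_1)\ge\max_t(g(t)-c(t))\ge G-\mathcal{CST}(\tau)$. Now apply Theorem 1. ∎

The error in the second bound is a vanishing fraction of $G$ when $H/G\to0$, as happens when a large portfolio is chosen.

### A constant number of dates

In the basic model $H=G$, and a single deadline can lose a constant fraction of the utility. We now show that a bounded number of dates makes this fraction arbitrarily small.

**Theorem 3** *For every $0<\varepsilon\le1/2$ there is a number $k=O(\varepsilon^{-4}\ln(1/\varepsilon))$, depending only on $\varepsilon$, with the following property. For independent nonnegative sources, any candidate set $\mathcal A\subset\mathbb R^n_+$, any waiting cost $c(t)$ and any policy $\tau$,*
$$\mathcal{GN}(\pi_k)\ge D_k\ge(1-\varepsilon)\,\mathcal{UT}(\tau)-\mathcal{CST}(\tau).$$

**Proof:** Set
$$K=\lceil4\varepsilon^{-2}\ln(e/\varepsilon)\rceil,\qquad w=\lceil K/\varepsilon\rceil,\qquad k=1+\lceil w/\varepsilon\rceil.$$
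Take $\omega=c+D_k$, in units where $D_k=1$. Every deadline is a plan, so $\omega\ge g\ge h$. We shall prove

$$EY_\tau\le(1+C\varepsilon)\,E\omega(\tau).\tag{9}$$

This gives $D_k\ge(1-C\varepsilon)\mathcal{UT}(\tau)-\mathcal{CST}(\tau)$. The theorem then follows from Proposition 1 after $\varepsilon$ is rescaled.

*Step 1: policies confined to $w$ epochs.* Let $\rho$ be a stopping time with values in $[t_J,t_{J+w}]$, which may also use independent coin tosses. We claim that

$$EY_\rho\le(1+\varepsilon)\,E\omega(\rho).\tag{10}$$

Take as dates $t_J$ and, for $q=1,\dots,k-1$, the last time at which $\omega\le2^J(1+\varepsilon)^q$. Since $(1+\varepsilon)^{k-1}\ge2^w$, we can round $\rho$ up to a date $\rho^+$ with $\omega(\rho^+)\le(1+\varepsilon)\omega(\rho)$. For each outcome of the coins, $\rho^+$ is a $k$-date plan. Hence $EY_\rho\le EY_{\rho^+}\le Ec(\rho^+)+D_k=E\omega(\rho^+)$, proving (10).

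*Step 2: cutting $\tau$ into windows.* By averaging, some residue class $\mathcal J$ of the positive integers modulo $w$ satisfies

$$\sum_{J\in\mathcal J}\lambda_J\Pr(\tau>t_J)\le\Lambda/w.\tag{11}$$

Call the elements of $\{0\}\cup\mathcal J$ *cuts*. For a cut $J$, let $J'$ be the next cut, so that $J'\le J+w$, and let $\rho_J=\tau\wedge t_{J'}$. Put
$$V_i^J=L_i^J-L_i^{J'},\qquad V^J=\sum_iV_i^J=\sum_{J<l\le J'}B^l,\qquad O_J=V^J(t_{J'})-\max_iV^J_i(t_{J'}).$$

If $t_J<\tau\le t_{J'}$, then $Y_\tau\le f(L^J(\tau))+\sum_IV^I(\tau)$. Here $I$ runs over the earlier cuts, which are exactly those with $\tau>t_{I'}$. Optional stopping gives $E[V^I(\tau);\tau>t_{I'}]=E[V^I(t_{I'});\tau>t_{I'}]$. Since $V_i^I\le L_i^I$, we also have $V^I(t_{I'})\le f(L^I(t_{I'}))+O_I$. Consequently, with both sums running over the cuts,

$$EY_\tau\le\sum_JE[f(L^J(\rho_J));\tau>t_J]+\sum_JE[O_J;\tau>t_{J'}].\tag{12}$$

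*Step 3: the first sum.* The term $J=0$ is at most $(1+\varepsilon)E\omega(\rho_0)$ by (10). For later windows we must show that the histories selected by $\tau$ are not much better than typical ones.

Fix a cut $J\ge1$ and an integer $q\ge K$. For $j\le J$, define
$$\Gamma_j=\max\Big\{E[f(L^J(\rho))\mid\mathcal F_{t_j}]\ :\ E[\omega(\rho)\mid\mathcal F_{t_j}]\le q\lambda_J\Big\}.$$
The maximum is over stopping times $\rho\in[t_J,t_{J'}]$ that may use coin tosses. The choice $\rho=t_J$ is always feasible. We check the hypotheses of Lemma 2.

- Since $L^J\le M$, (10) gives $\Gamma_0\le(1+\varepsilon)q\lambda_J$.
- Following an optimal $\rho$ from each history at time $t_j$ is feasible at time $t_{j-1}$. Hence $E[\Gamma_j\mid\mathcal F_{t_{j-1}}]\le\Gamma_{j-1}$.
- Define $\Gamma_j^{-i}$ in the same way, with coordinate $i$ of $L^J$ set to zero. Source $i$ is then independent noise that coin tosses can replace, so $\Gamma_j^{-i}$ does not depend on its history. If $\rho$ attains $\Gamma_j$, then
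$$0\le\Gamma_j-\Gamma_j^{-i}\le E\big[f(L^J(\rho))-f(L^J(\rho)^{-i})\mid\mathcal F_{t_j}\big].$$
By (1), optional stopping and (4), these differences are at most $L_i^J(t_j)\le\lambda_j$ and sum to at most $\Gamma_j$. So $\Gamma_j$ is $\lambda_j$-self-bounding given $\mathcal F_{t_{j-1}}$.

Lemma 2 with $\delta=\varepsilon$ and $b=(1+\varepsilon)q\lambda_J$ now yields
$$\Gamma_J\le(1+C\varepsilon)q\lambda_J+C\sum_{j\le J}R_j^{J,q},\qquad E[R_j^{J,q}\mid\mathcal F_{t_{j-1}}]\le\frac{\lambda_j}{\varepsilon}\beta_{J-j}(\varepsilon^2q).$$
On $\{\tau>t_J\}$, the time $\rho_J$ is feasible for $\Gamma_J$ when $q=K+\lfloor E[\omega(\rho_J)\mid\mathcal F_{t_J}]/\lambda_J\rfloor$. Therefore
$$E[f(L^J(\rho_J));\tau>t_J]\le(1+C\varepsilon)E[\omega(\rho_J)+K\lambda_J;\tau>t_J]+C\sum_{q\ge K}\sum_{j\le J}E[R_j^{J,q};A_j].$$
By (5), the last terms sum over $J$ to at most
$$C\Lambda\varepsilon^{-1}\sum_{q\ge K}e^{-\varepsilon^2q}\le C\Lambda\varepsilon^{-3}e^{-\varepsilon^2K}\le C\varepsilon\Lambda.$$
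Furthermore,
$$\sum_J\omega(\rho_J)1_{\{\tau>t_J\}}\le\omega(\tau)+\sum_{J\in\mathcal J}\lambda_J1_{\{\tau>t_J\}}.$$
By (11), (3) and $K/w\le\varepsilon$, the first sum in (12) is at most $(1+C\varepsilon)E\omega(\tau)$.

*Step 4: the second sum.* This sum accounts for several sources becoming large in the same window. Fix a cut $J$, and split the sources into two groups by fair coins. Let $P_j$ and $P'_j$ be the sums of $V_i^J(t_j)$ over the two groups.

For fixed numbers $v_i\ge0$ with total $v>0$, the smaller group sum is at least the product of the two sums divided by $v$. Its average over the split is thus at least $\sum_iv_i(v-v_i)/(4v)\ge(v-\max_iv_i)/4$. So $O_J$ is at most four times the average of $Z=\min(P_{J'},P'_{J'})$. It suffices to bound $E[Z;\tau>t_{J'}]$ for each fixed split.

Let $b=4C_0\lambda_{J'}$. Distinguishing whether $Z\le b/\varepsilon$, we have

$$Z\le\frac b\varepsilon+\frac\varepsilon b\,P_{J'}P'_{J'}1_{\{Z>b\}}.\tag{13}$$

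Let $\nu$ be the first $j$ with $\max(P_j,P_j')>b$. By Lemma 1, $\nu\ge1$. For $j\le J'$ put $S_j=A_j\cap\{\nu\ge j,\ P_j>b\}$, and define $S_j'$ with $P'_j$ in place of $P_j$. If $Z>b$ and $\tau>t_{J'}$, then some $S_j$ or $S'_j$ occurs.

The product $P_jP_j'$ is a martingale. Given $\mathcal F_{t_{j-1}}$, the variable $P_j'$ is independent of $P_j$ and has mean $P'_{j-1}$, which is at most $b$ on $\{\nu\ge j\}$. Hence

$$E[P_{J'}P'_{J'};S_j]=E[P_jP_j';S_j]\le b\,E[P_j;S_j].\tag{14}$$

Now $P_j\le\sum_{J<l\le J'}B^l(t_j)$. Apply (6) to the terms with $l>j$, and note that $C_0\sum_{l\le J'}\lambda_l\le b/2<P_j/2$ on $S_j$. With $l$ ranging over $(J,J']$, this gives
$$P_j\le2\sum_{l\le j}B^l(t_j)+2C_0\sum_{l>j}\sum_{j'\le j}R_{j',l}\qquad\text{on }S_j.$$
The events $S_j$ are disjoint, $S_j\subseteq A_{j'}$ for $j'\le j$, and $E[B^l(t_j);S_j]=E[B^l(T);S_j]$. Therefore
$$\sum_jE[P_j;S_j]\le2\sum_{J<l\le J'}\mu_l.$$
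The same holds for $P'_j$ and $S_j'$. By (13) and (14),
$$E[Z;\tau>t_{J'}]\le\frac b\varepsilon\Pr(\tau>t_{J'})+4\varepsilon\sum_{J<l\le J'}\mu_l.$$
Summing over the cuts and using (11) and Lemma 3, the second sum in (12) is at most $C\Lambda/(\varepsilon w)+C\varepsilon\Lambda\le C\varepsilon\Lambda$. Together with Step 3 and (3), this proves (9). ∎

## Worst-Case Evaluation

We now test the theorems against explicit instances. The first family shows that $\kappa\ge2$ and that Theorem 3 needs at least $1/\varepsilon-1$ dates. It also shows why the guarantees discount the utility rather than the net gain.

**Proposition 2** *Fix $k$, and consider the basic model.*

*(a) A guarantee $\mathcal{GN}(\pi_k)\ge\alpha\,\mathcal{UT}(\tau)-\mathcal{CST}(\tau)$ for all instances and policies requires $\alpha\le k/(k+1)$.*

*(b) With $m$ candidates, the worst ratio of the optimal gain to $\mathcal{GN}(\pi_k)$ is $\Theta(m)$, with a constant depending on $k$.*

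**Proof:** Candidate $i$ is revealed at time $i$. It is worth 1 (a success) with probability $p$, and 0 otherwise. Let $F(t)=1-(1-p)^t$ and $c(t)=\gamma F(t)$, where $\gamma=2k/(k+1)$.

Consider a plan with positive dates $d_1<d_2<\cdots$ that stops at $d_r$, $r\le k$, if it sees no success. Put $u_i=F(d_i)$ and $u_0=0$. Its utility is at most $u_r+p(1-u_r)$. Its cost is at least
$$\gamma\sum_{i\le r}(u_i-u_{i-1})(1-u_{i-1})=\gamma\Big(u_r-\frac{u_r^2}2+\frac12\sum_{i\le r}(u_i-u_{i-1})^2\Big)\ge\gamma\Big(u_r-\frac{u_r^2}{2}+\frac{u_r^2}{2k}\Big)\ge u_r.$$
Its gain is thus below $p$, so $\pi_k$ stops at once and gains $p$.

Let $\tau$ stop at the first success, or at time $m$. Its utility is $q=F(m)$, and the same identity bounds its cost by $\gamma(q-q^2/2+p/2)$. As $p\to0$ and $mp\to\infty$, these two quantities tend to $1$ and $k/(k+1)$. This proves (a).

For (b), take $p=x/m$ with $x$ a sufficiently large constant depending on $k$. For large $m$, the gain of $\tau$ is bounded away from zero, while $\pi_k$ gains $x/m$. Conversely, in every instance and for every $\tau$,
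$$\mathcal{GN}(\pi_k)\ge g(0)\ge\frac1m\sum_iM_i(0)\ge\frac{\mathcal{UT}(\tau)}m.\qquad∎$$

**Proposition 3** *For general candidate sets, the error term $\sqrt{GH\ln(eG/H)}$ in Theorems 1 and 2 is attained up to a constant factor, for arbitrarily large $G/H$.*

**Proof:** Let $K$ be large, $d=4K$ and $r=d^2$. There are $K$ groups. Group $l$ has $r$ slots, each holding one constant source of value 1 and one random source. It also has $ld$ extra constant sources of value 1. A candidate chooses a group, takes its extra sources, and takes one source from each of its slots.

At time 1 the expected value of each random source becomes 0 or 1 with equal probability. In group $l$, each such value 1 becomes 0 or 2 with equal probability at time $l+1$. Let $Z_l\sim\mathrm{Bin}(r,1/2)$ count the random sources of group $l$ that are at 1 at time 1, and let $Z_l'\sim\mathrm{Bin}(r,1/4)$ count those that end at 2.

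Group $l$ is worth $r+ld\le5r/4$ before time $l+1$, and $r+ld+Z'_l$ from then on. So $1\le h\le2$ and $r\le g\le3r$. By Hoeffding's inequality,
$$g(l+1)\le\frac{5r}4+ld+\sum_{l'\le l}E\Big(Z'_{l'}-\frac r4-(l-l')d\Big)^+\le\frac{5r}4+ld+C\sqrt r.$$

Let $l^*$ maximize $Z_l$, and put $\tau=l^*+1$. Then $EY_\tau\ge r+d\,El^*+\frac12E\max_lZ_l$. By the Berry–Esseen theorem, for large $r$ each $Z_l$ exceeds $r/2+\frac14\sqrt{r\ln r}$ with probability at least $r^{-1/4}$. Since $K=\sqrt r/4$, the maximum does so with probability $1-o(1/r)$. Therefore
$$EY_\tau-G\ge\tfrac18\sqrt{r\ln r}-C\sqrt r,$$
which has the order of $\sqrt{GH\ln(eG/H)}$.

With the cost $c(t)=g(t)-g(0)+t/T$, the policy $\pi_1$ stops at once, and $\mathcal{GN}(\tau)-\mathcal{GN}(\pi_1)\ge EY_\tau-G-1$. ∎

**Proposition 4** *Fix $k$. If the trees of $m$ nonnegative candidates may share events, no guarantee $\mathcal{GN}(\pi_k)\ge\alpha\,\mathcal{UT}(\tau)-\mathcal{CST}(\tau)$ holds with $\alpha>1/m$. If utilities may be negative, none holds with $\alpha>0$, even for two independent candidates.*

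**Proof:** Trials take place at times $1,\dots,k$, and each succeeds independently with probability $\delta$. Let $c(t)=\delta^{1-t}$ for $t\ge1$, and put $u=1/(2\delta)$. If all trials succeed, a uniformly random candidate, revealed at time $k+1$, is worth $u\delta^{-k}$. All other utilities are zero. Stopping at the first failure, or else at time $k+1$, has utility $u$ and cost at most $k+1$.

Consider a $k$-date plan with positive dates. If it stops by time $k$ when all trials succeed, its utility is $u/m$ and its cost is positive. Otherwise $k+1$ is one of its dates, so some $t\in\{1,\dots,k\}$ is not. After $t-1$ successes the plan then pays at least $c(t+1)$. Its expected cost is at least $\delta^{t-1}\delta^{-t}=2u$, while its utility is at most $u$. Hence $\pi_k$ stops at once and gains $u/m$. Letting $\delta\to0$ proves the first claim.

For the second, let one candidate be identically zero and put all the trials in the tree of the other. After $k$ successes this candidate is revealed at time $k+1$ to be worth $\pm2u\delta^{-k}$ with equal probability. After a failure it is worth zero. The same argument shows that $\pi_k$ gains 0, while the adaptive policy has utility $u$ and cost at most $k+1$. ∎

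## Summary and Future Work

We studied how much a decision maker can earn by adapting the time of her decision to the news. With independent nonnegative sources and a cost that depends only on time, adaptive timing multiplies the utility by at most a constant at equal cost. The pessimistic algorithm therefore secures a constant fraction of any policy's utility, less that policy's cost, and $O(\varepsilon^{-4}\log(1/\varepsilon))$ fixed dates secure the fraction $1-\varepsilon$. Neither statement survives the removal of independence or of nonnegativity.

Two quantitative questions remain open. The first is the best value of $\kappa$, which is at least 2. The second is the right number of dates, which lies between $\Omega(1/\varepsilon)$ and the bound of Theorem 3. It would also be interesting to know whether the results persist when the decision maker chooses which events to observe.
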